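\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\teps}{\widetilde{\varepsilon}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\Lag}{\mathcal{L}}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{On the Optimal Complexity of Coordinate Descent for SoftMax and
Min-Max Problems: Euclidean Row Norms Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On the Optimal Complexity of Coordinate Descent for SoftMax}
\institute{}
\maketitle

\begin{abstract}
This paper determines, up to logarithmic factors, how many block coordinate
steps are needed to minimize the maximum, or the SoftMax with parameter
$\gamma$, of linear forms that couple $n$ convex blocks. List the
contributions of the blocks to one form at a solution, and let $\rho$ bound
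the Euclidean norm of every such list. A new proximal envelope around
randomized coordinate descent reaches accuracy $\eps$ in
$\tO\big(n+n\rho/\sqrt{\eps(\eps+\gamma)}\big)$ steps. For a sparse matrix,
each step touches one column. In particular, box-constrained $\ell_\infty$
regression is solved in time
$\tO(\nnz(A)(1+\max_j\|A_j\|_2/\eps))$, which replaces the $\ell_1$ row norms
in Sherman's bound by $\ell_2$ norms. We prove a matching lower bound for all
randomized methods with block minimization oracles. We also show that no
$\ell_p$ norm with $p>2$ can replace $\ell_2$, and that methods which sweep
through all blocks in order lose a factor of $\sqrt n$. As an application,
resource sharing problems such as multicommodity flow, with capacities $B$
times larger than the individual demands, are solved with
$\tO(n+n/(\eps\sqrt B))$ block subproblems.
\end{abstract}

\section{Introduction}

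Nesterov's smoothing \cite{nesterov2005} minimizes a maximum of linear forms
in $\mathcal{O}(1/\eps)$ gradient steps. The constant in this bound may grow
polynomially with the dimension, and two different ways of reducing it are
known. The first uses coordinate descent \cite{nesterov2012}. Pasechnyuk and
Matyukhin \cite{pm2021}, following \cite{ivanova2019}, showed that the
Catalyst envelope \cite{lin2015} accelerates coordinate descent on the
SoftMax function without making its steps expensive, and saves a factor of up
to $\sqrt n$. Their bound still contains the Euclidean norm of the whole
solution. The second way is Sherman's area convexity \cite{sherman2017}. It
uses full gradients, but its bound is local: only the $\ell_1$ norms of the
individual rows matter.

Neither approach dominates the other. Consider the problem
$$\min_{t\in[-1,1]^n}\ \max_{j=1,\dots,m}\,[At-b]_j,$$
where every row of $A$ has $s$ nonzero entries, all equal to $\pm1$. Up to
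logarithms, Catalyst coordinate descent makes $\sqrt n/\eps$ passes over the
matrix and Sherman's method makes $s/\eps$. It is natural to ask whether the
two savings can be combined, and which quantity really governs coordinate
methods on such problems. We show that $\sqrt s/\eps$ passes suffice. For a
general matrix and a solution $t^*$, the governing quantity is
$$\rho=\max_{j}\Big(\sum_{i=1}^n A_{ji}^2\,(t_i^*)^2\Big)^{1/2}.$$
It does not change when the variables are rescaled, and the method needs only
an upper bound on this one number. The result remains true when each variable
is replaced by an arbitrary convex block. In that setting, which is the
setting of Lagrangian decomposition, we prove that the bound is optimal up to
logarithms.

The idea is to change the proximal term of the envelope. If $y$ is the vector
of SoftMax weights, the curvature along coordinate $i$ is at most
$\gamma^{-1}\sum_j y_jA_{ji}^2$. We put the quadratic $\sum_iA_{ji}^2t_i^2$
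\emph{inside} the $j$-th exponent. At every point it supplies strong convexity
proportional to this same expression, so coordinate descent with uniform
sampling solves the auxiliary problem in polylogarithmically many passes. The
proximal term now moves with the weights, and the main task is to show that
the envelope still converges at the accelerated rate.

The results are collected in Section~\ref{main}. Section~\ref{th} presents the
method and its guarantees. Section~\ref{soft} gives the running time for sparse
matrices and an extension to the largest eigenvalue. Section~\ref{low} contains
the lower bounds, Section~\ref{rel} discusses earlier work, and
Section~\ref{app} treats resource sharing. The longer proofs are in the
appendices.

\section{A proximal envelope inside the SoftMax and coordinate descent}
\label{main}
\subsection{Theoretical guarantees}\label{th}

Let $\Delta_m$ be the probability simplex, $m\ge2$, and let
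$E(y)=-\sum_jy_j\ln y_j$. For $\beta\ge0$ and $s\in\R^m$ put
\begin{equation}\label{var}
H_\beta(s)=\max_{y\in\Delta_m}\{\langle y,s\rangle+\beta E(y)\}.
\end{equation}
Thus $H_0(s)=\max_js_j$. For $\beta>0$ we have
$H_\beta(s)=\beta\ln\sum_je^{s_j/\beta}$, and the maximizer is
$\nabla H_\beta(s)$. The function $H_\beta(s)$ is nondecreasing in $s$ and in
$\beta$, and it is convex and $1$-Lipschitz in $s$ for $\|\cdot\|_\infty$.
Products, squares and inequalities of vectors are understood componentwise.

The variable $x=(x_1,\dots,x_n)$ consists of $n$ blocks $x_i\in\R^m$, and
$x_{ij}$ is the contribution of block $i$ to row $j$. Define
$$\ell(x)=\sum_{i=1}^nx_i-b,\qquad r(x)=\sum_{i=1}^nx_i^2\in\R^m,\qquad
\|x\|=\max_j\sqrt{r_j(x)}.$$
For $\gamma\ge0$ we consider the problem
\begin{equation}\label{prob}
\min_x\ \big\{F(x)=\psi(x)+H_\gamma(\ell(x))\big\},\qquad
\psi(x)=\sum_{i=1}^n\psi_i(x_i),
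\end{equation}
under the following assumptions:
\begin{enumerate}
\item each $\psi_i:\R^m\to\R\cup\{+\infty\}$ is proper, closed and convex;
\item $F$ has a minimizer $x^*$ with $\|x^*\|\le\rho$, where $\rho>0$ is known;
\item given $i$, $g\in\R^m$ and a positive vector $w\in\R^m$, a \emph{block
oracle} returns
$$\arg\min\{\psi_i(z)+\langle g,z\rangle+\langle w,z^2\rangle:\
\|z\|_\infty\le\rho\}.$$
\end{enumerate}
For a target accuracy $\eps$ we write $\teps=\sqrt{\eps(\eps+\gamma)}$. The
symbol $\tO$ hides powers of $\ln(mn(2+\rho/\eps+\gamma/\rho)/\delta)$, where
$\delta$ is the failure probability.

Dividing $x$, $b$, $\gamma$ and the function values by $\rho$, we assume until
Theorem~\ref{thmain} that $\rho=1$. Let $X=\{x:|x_{ij}|\le1\ \forall i,j\}$.
Fix the number $T$ of outer iterations and set
\begin{gather*}
a_k=1+\frac{\gamma k}{2},\qquad
W_k=\sum_{l=1}^ka_l=k+\frac{\gamma k(k+1)}4,\qquad
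\beta_k=160+\gamma W_k,\\
\Lambda=11nW_T,\qquad K=\ln(m\Lambda),\qquad\theta=\frac1{4K+1}.
\end{gather*}
Note that $a_k^2\le\beta_k$ and $K\ge1$. The constraint $\|x\|\le1$ is not
separable in the blocks, so we replace it by the penalty
$$\Phi(x)=\varphi(r(x)),\qquad
\varphi(s)=\Lambda\ln\Big(1+\sum_je^{K(s_j-2)}\Big).$$
It is nonnegative, and
\begin{equation}\label{pen}
\|x\|\le1\ \Rightarrow\ \Phi(x)\le\Lambda me^{-K}=1,\qquad
\|x\|\ge\sqrt2\ \Rightarrow\ \Phi(x)\ge\Lambda\ln2.
\end{equation}

The envelope is Algorithm~\ref{env}. It accumulates residuals $S_k$ and prices
$\lambda_k$. Its $k$-th auxiliary problem is to minimize over $X$ the function
\begin{align}
G_k(x)&=W_k\psi(x)+\langle\lambda_{k-1},\ell(x)\rangle
+H_{\beta_k}(\sigma_k(x))+\Phi(x),\label{aux}\\
\sigma_k(x)&=S_{k-1}+a_k\ell(x)+r(x)-2r(x^{k-1}).\notag
\end{align}

\begin{algorithm}[t]
\SetAlgoLined
\textbf{Input:} numbers $T$ and $N$ of outer and inner iterations\;
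$x^0\leftarrow0$; $S_0\leftarrow0$; $\lambda_0\leftarrow0$\;
$x_i^\circ\leftarrow\arg\min\{\psi_i(z)+\|z\|_2^2/m:\|z\|_\infty\le1\}$,\quad
$i=1,\dots,n$\;
\For{$k=1,\dots,T$}{
$x^k\leftarrow$ output of Algorithm~\ref{cd} for $G_k$\;
$y^k\leftarrow\nabla H_{\beta_k}(\sigma_k(x^k))$\;
$S_k\leftarrow S_{k-1}+a_k\ell(x^k)$;\quad
$\lambda_k\leftarrow\lambda_{k-1}+a_ky^k$\;
}
\Return $\bar x=W_T^{-1}\sum_{k=1}^Ta_kx^k$ and $\bar y=\lambda_T/W_T$\;
\caption{Proximal envelope inside the SoftMax}\label{env}
\end{algorithm}

We first describe how \eqref{aux} is solved. At a point
$x\in X\cap\operatorname{dom}\psi$ take the positive vectors
$y=\nabla H_{\beta_k}(\sigma_k(x))$ and $p=\nabla\varphi(r(x))$, and define
\begin{gather*}
\Lag_x(z)=W_k\psi(z)+\langle\lambda_{k-1}+a_ky,\ell(z)\rangle
+\langle y+p,r(z)\rangle,\\
\gap_k(x)=\Lag_x(x)-\min_{z\in X}\Lag_x(z).
\end{gather*}
The function $\Lag_x$ is separable in the blocks, and minimizing it over one
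block is one oracle call. Convexity of $H_{\beta_k}$ and $\varphi$ gives
$G_k(z)-G_k(x)\ge\Lag_x(z)-\Lag_x(x)$. Hence
\begin{equation}\label{gaplow}
G_k(x)-\min_XG_k\le\gap_k(x).
\end{equation}
In Algorithm~\ref{cd}, a random block moves a fixed fraction of the way to its
minimizer in $\Lag_x$.

\begin{algorithm}[t]
\SetAlgoLined
$x\leftarrow x^\circ$\;
\For{$\nu=1,\dots,N$}{
$i\sim\mathcal{U}\{1,\dots,n\}$\;
$z_i\leftarrow$ $i$-th block of the minimizer of $\Lag_x$ over $X$\;
$x_i\leftarrow x_i+\theta(z_i-x_i)$\;
}
\Return $x$\;
\caption{Coordinate descent for $G_k$}\label{cd}
\end{algorithm}

\begin{theorem}\label{thinner}
Whatever the outcome of the earlier outer iterations, the output $x$ of
Algorithm~\ref{cd} satisfies
$$\mathbb{E}[\gap_k(x)]\le\frac{2n^2\Lambda K}{\theta}
\Big(1-\frac\theta n\Big)^N.$$
\end{theorem}
\begin{proof}See Appendix~\ref{pinner}.\end{proof}

\begin{corollary}\label{corN}
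Let $0<\delta<1$ and
\begin{equation}\label{N}
N=\Big\lceil\frac n\theta\ln\frac{8n^2\Lambda KT^2}{\theta\delta}\Big\rceil.
\end{equation}
With probability at least $1-\delta$, we have $\gap_k(x^k)\le1/(4T)$ for all
$k\le T$.
\end{corollary}
\begin{proof}
Each gap has expectation at most $\delta/(4T^2)$. Apply Markov's inequality
and take a union bound over $k$.
\end{proof}

The analysis of the envelope itself is deterministic.

\begin{theorem}\label{thouter}
Suppose that $\gap_k(x^k)\le1/(4T)$ for all $k\le T$. Then for every $x$ with
$\|x\|\le1$,
$$F(\bar x)\le\psi(x)+\langle\bar y,\ell(x)\rangle+\gamma E(\bar y)
+\frac{160\ln m+3}{T+\gamma T^2/4}.$$
\end{theorem}
\begin{proof}See Appendix~\ref{pouter}.\end{proof}

Returning to arbitrary $\rho$, we obtain the main upper bound.

\begin{theorem}\label{thmain}
Under assumptions 1--3, for any $\eps>0$ and $0<\delta<1$,
Algorithm~\ref{env} with suitable $T$ and $N$ makes
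$$\tO\Big(n+\frac{n\rho}{\sqrt{\eps(\eps+\gamma)}}\Big)$$
oracle calls, and $F(\bar x)-F(x^*)\le\eps$ with probability at least
$1-\delta$. On the same event,
$F(\bar x)\le\psi(x)+\langle\bar y,\ell(x)\rangle+\gamma E(\bar y)+\eps$
whenever $\|x\|\le\rho$.
\end{theorem}
\begin{proof}
In the original units, the error term of Theorem~\ref{thouter} is
$$\frac{(160\ln m+3)\,\rho^2}{\rho T+\gamma T^2/4}.$$
It is at most $\eps$ for some $T=\mathcal{O}(1+\rho\ln m/\teps)$. Choose $N$ by
\eqref{N}. Corollary~\ref{corN} and Theorem~\ref{thouter} give the second
claim, and the first follows from \eqref{var} with $x=x^*$. The number of calls
is $n+TN=\mathcal{O}(nT\ln^2(mnW_T/\delta))$.
\end{proof}

\subsection{The SoftMax function with a sparse matrix}\label{soft}

Let $A\in\R^{m\times n}$ have nonzero rows $A_j$ and nonzero columns $A^i$, and
let $I_1,\dots,I_n$ be closed intervals, possibly unbounded. Consider
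\begin{equation}\label{sm}
\min_{t\in I_1\times\dots\times I_n}\ \langle c,t\rangle+H_\gamma(At-b).
\end{equation}
This contains the SoftMax problem of \cite{pm2021}. For $\gamma=0$ it contains
$\ell_\infty$ regression and box-simplex games. We count exact arithmetic
operations, including evaluations of $\exp$.

\begin{theorem}\label{thtime}
Suppose that \eqref{sm} has a minimizer $t^*$ with
$\sum_iA_{ji}^2(t_i^*)^2\le\rho^2$ for all $j$, where $\rho$ is known. Then an
$\eps$-minimizer can be found with probability at least $1-\delta$ in expected
time
$$\tO\Big(\nnz(A)\Big(1+\frac{\rho}{\sqrt{\eps(\eps+\gamma)}}\Big)\Big).$$
If all $I_i=[-1,1]$ and $\gamma=0$, one may take $\rho=\max_j\|A_j\|_2$, and the
output is then a primal-dual pair with duality gap at most $\eps$.
\end{theorem}
\begin{proof}
Put $\psi_i(t_iA^i)=c_it_i$ for $t_i\in I_i$, and $\psi_i=+\infty$ elsewhere.
Each block is stored as the scalar $t_i$. After dividing $A,b,c,\gamma$ by
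$\rho$, the oracle answer in Algorithm~\ref{cd} is the projection of
$$-\frac{W_kc_i+\sum_j([\lambda_{k-1}]_j+a_ky_j)A_{ji}}
{2\sum_j(y_j+p_j)A_{ji}^2}$$
onto $I_i\cap\{|t_i|\le1/\|A^i\|_\infty\}$. We store $\sigma_k(x)$, $r(x)$, the
exponentials that define $y$ and $p$, and their two normalizing sums. A step in
block $i$ reads and changes only these sums and the rows where $A^i$ is
nonzero. Its expected cost is therefore $\mathcal{O}(\nnz(A)/n)$. The remaining
work is $\mathcal{O}(\nnz(A))$ per outer iteration. Now apply
Theorem~\ref{thmain}. For the last claim, every point of the unit box satisfies
$\|x\|\le\max_j\|A_j\|_2$.
\end{proof}

Table~\ref{tab} compares the bounds for $\gamma=0$. A pass means one full
gradient or $n$ coordinate steps. The last entry never exceeds the first or the
third. It also recovers the second. To see this, let
$\overline L=\frac1n\sum_i\|A^i\|_\infty^2$ and write $t_i$ as a sum of
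$\lceil\|A^i\|_\infty^2/\overline L\rceil$ identical variables. This gives at
most $2n$ variables, and splitting $t^*$ equally shows that
$\rho^2=\overline L\|t^*\|_2^2$ is admissible.

\begin{table}[ht]
\centering
\caption{Number of passes multiplied by $\eps$, up to logarithms. The third
column refers to the example from the introduction.}\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
Algorithm & General bound & Example & Source\\ \hline
Smoothing, fast gradient & $\max_j\|A_j\|_2\cdot\|t^*\|_2$ & $\sqrt{sn}$ &
\cite{nesterov2005}\\ \hline
Catalyst coordinate descent & $\overline L^{\,1/2}\|t^*\|_2$ & $\sqrt n$ &
\cite{pm2021}\\ \hline
Area convexity & $\max_j\|A_j\|_1\cdot\|t^*\|_\infty$ & $s$ &
\cite{sherman2017,jt2023}\\ \hline
Algorithm~\ref{env} & $\max_j\big(\sum_iA_{ji}^2(t_i^*)^2\big)^{1/2}$ &
$\sqrt s$ & this paper\\ \hline
\end{tabular}
\end{table}

The analysis extends to noncommuting matrices. Then $\rho^2$ becomes the
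variance parameter familiar from matrix concentration inequalities.

\begin{theorem}\label{thsdp}
Let $A_0,\dots,A_n$ be symmetric $m\times m$ matrices, with $A_1,\dots,A_n$
nonzero. Suppose that
$\langle c,t\rangle+\lambda_{\max}(\sum_{i\ge1}t_iA_i-A_0)$ has a minimizer
$t^*$ on $I_1\times\dots\times I_n$ with
$\sum_{i\ge1}(t_i^*)^2A_i^2\preceq\rho^2I$, where $\rho$ is known. Then
$\tO(n+n\rho/\eps)$ coordinate steps give an $\eps$-minimizer with probability
at least $1-\delta$. Each step uses two matrix exponentials.
\end{theorem}
\begin{proof}See Appendix~\ref{psdp}.\end{proof}

\subsection{Lower bounds}\label{low}

For the lower bounds we give the method a stronger oracle. In each call it
chooses a block $i$ and \emph{any} closed strictly convex function
$\omega:\R^m\to\R\cup\{+\infty\}$ with $\omega(0)<\infty$, and it receives the
minimizer of $\psi_i+\omega$. This includes the oracle of assumption~3. The
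method knows $n,m,b,\gamma,\rho,\eps$ and may use randomness and unlimited
computation. It \emph{fails} if its output is not an $\eps$-minimizer of $F$. A
\emph{sweep} is a sequence of calls to the blocks $1,\dots,n$ in this order.
Cyclic methods work in sweeps, and so do methods that call all blocks
simultaneously.

\begin{theorem}\label{thlow}
There is an absolute constant $C$ with the following property. Let $n\ge2$ and
$L\ge4$ be integers, $\gamma\ge0$ and $\eps>0$. In each case below, every
method fails with probability greater than $1/3$ on some instance of
\eqref{prob} in which $m\le(nL)^C$, the $\psi_i$ are indicators of compact
convex sets, and some minimizer satisfies $\|x^*\|\le\rho$.
\begin{enumerate}
\item[(a)] $\rho=CL\teps\sqrt{\ln(nL)}$, and the method makes at most $nL/48$
calls. If $L=n$, one may also require $|x^*_{ij}|\le C\teps\sqrt n\ln n$ for
all $i,j$.
\item[(b)] $\rho=CL\teps\sqrt{\ln(nL)/n}$, and the calls of the method form at
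most $L/2-1$ sweeps.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{plow}.\end{proof}

\begin{corollary}\label{cortight}
Let $\rho/\teps$ exceed a sufficiently large constant multiple of
$\sqrt{\ln n}$, and allow $m$ to be polynomial in $n\rho/\teps$. Up to
logarithmic factors, the randomized oracle complexity of \eqref{prob} is
$n\rho/\teps$, while methods that work in sweeps need at least
$n^{3/2}\rho/\teps$ calls. Moreover, for fixed $p>2$, no method attains the
bound of Theorem~\ref{thmain} if $\|x^*\|$ is replaced by
$\max_j(\sum_i|x^*_{ij}|^p)^{1/p}$.
\end{corollary}
\begin{proof}
For the first two claims, combine Theorem~\ref{thmain} with
Theorem~\ref{thlow} for the largest $L$ that $\rho$ permits. For the last
claim, take $\gamma=0$ and $L=n$ in (a). The $\ell_p$ quantity is at most
$C\eps n^{1/2+1/p}\ln n$. The supposed bound would thus be
$\tO(n^{3/2+1/p})$, whereas more than $n^2/48$ calls are necessary.
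\end{proof}

So in this model the factor $\sqrt n$ between coordinate and full-gradient
methods, which \cite{pm2021} observed by comparing upper bounds, is a real
separation. Theorem~\ref{thlow} is a statement about oracles. It gives no lower
bound on the running time for an explicitly given matrix.

\subsection{Review of related results}\label{rel}

The closest algorithm is that of Sidford and Tian \cite{st2018}. They solve
box-constrained $\ell_\infty$ regression by a proximal point method, and they
minimize its SoftMax subproblems by coordinate descent with local smoothness
constants. The use of the current weights to control coordinate curvature comes
from their work. Their primal regularizer is fixed in advance, the sampling
follows the weights, and the bounds are stated through $\ell_1$ row norms. In
Algorithm~\ref{env} the regularizer follows the weights. This is what allows
unknown scales of the variables and general convex blocks.

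Coupling the dual weights with squares of the primal variables is Sherman's idea
\cite{sherman2017}. His regularizer contains $\sum_{ij}y_j|A_{ji}|t_i^2$, and it
was developed further in \cite{bsw2019,cst2021,jt2023}. The last of these papers
also treats the eigenvalue problem over the unit box, with the parameter
$\|\sum_i|A_i|\|$. Our term $\langle y,r(x)\rangle$ has to dominate only the
diagonal blocks of the Hessian, and for this reason the Euclidean norm appears.
The envelope also borrows from dual averaging \cite{nesterov2009} and from
optimistic exponential weights \cite{rs2013}. Algorithm~\ref{cd} is a composite
variant of block-coordinate Frank--Wolfe \cite{lj2013} with a constant step.

Several other bounds for explicit matrices are not comparable with
Theorem~\ref{thtime} in general. Variance reduction \cite{cjst2019} takes time
$$\tO\big(\nnz(A)+\sqrt{\nnz(A)(m+n)}\,
\max\nolimits_j\|A_j\|_2\,\|t^*\|_2/\eps\big)$$
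on a Euclidean ball. With the parameters of the introductory example, this
expression corresponds to at least $\sqrt n/\eps$ passes. Related methods
sample entries or blocks \cite{cjst2020,diakonikolas2024}. Podlipnova et al.\
\cite{podlipnova2026} obtain sparse accelerated steps by passing from SoftMax to
a sum of exponentials. Karmarkar, O'Carroll and Sidford \cite{kos2026} improve
the exponent of $1/\eps$ for games on simplices and Euclidean balls when only
matrix-vector products are counted.

The proof of Theorem~\ref{thlow} adapts the randomly rotated chain of Woodworth
and Srebro \cite{ws2016}, whose links are distributed at random among the
components. We take the convex hull of each link with a small ball. This hides
the link from queries of any magnitude, which is needed for our oracle.

\subsection{Application to resource sharing}\label{app}

Suppose that agent $i$ chooses a vector $z_i$ from a compact convex set
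$Z_i\subset\R^m_+$. The rows are divided into capacities $J_+$ and requirements
$J_-$, and the goal is
\begin{equation}\label{rs}
\sum_iz_{ij}\le1\quad(j\in J_+),\qquad\sum_iz_{ij}\ge1\quad(j\in J_-).
\end{equation}

\begin{corollary}\label{corrs}
Let $B\ge1$ be given, and suppose that \eqref{rs} has a solution $u$ with all
$u_{ij}\le1/B$. With probability at least $1-\delta$, one can find $z_i\in Z_i$
that violate each constraint by at most $\eps$ by solving
$$\tO\Big(n+\frac{n}{\eps\sqrt B}\Big)$$
block subproblems. Each subproblem minimizes a separable convex piecewise
quadratic function over $\{z\in Z_i:z_j\le B^{-1/2}\text{ for }j\in J_+\}$.
\end{corollary}
\begin{proof}
Take $\gamma=0$ and add a row in which $b$ and all blocks vanish, so that
$F\ge0$. Put $b_j=1$ on $J_+$ and $b_j=-1$ on $J_-$. Let $\psi_i$ be the
indicator of the set of those $x_i$ for which some $z\in Z_i$ satisfies
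$x_{ij}=z_j$ on $J_+$ and $-z_j\le x_{ij}\le0$ on $J_-$. Define
$x^*_{ij}=u_{ij}$ on $J_+$ and $x^*_{ij}=-u_{ij}/\sum_{i'}u_{i'j}$ on $J_-$.
Then $F(x^*)=0$ and
$$r_j(x^*)\le\max_i|x^*_{ij}|\cdot\sum_i|x^*_{ij}|\le1/B.$$
Apply Theorem~\ref{thmain} with $\rho=B^{-1/2}$. Eliminating $x_{ij}$,
$j\in J_-$, from the oracle problem gives the stated subproblem. Each
$\bar x_i$ is a convex combination of oracle answers, and we output the same
combination of the corresponding points $z\in Z_i$.
\end{proof}

For comparison, classical decomposition methods have a quadratic dependence on
$1/\eps$ \cite{gk1994}. Bienstock and Iyengar \cite{bi2006} obtain a linear
dependence with quadratic subproblems, at the cost of polynomial factors in the
dimension. Online methods need only one pass in random order, but their accuracy
is limited to the sampling error $\sqrt{\ln m/B}$ \cite{ad2015}. By
Corollary~\ref{corrs}, $T$ passes divide this sampling error by $T$, up to
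logarithms. We note three cases.
\begin{enumerate}
\item \emph{Multicommodity flow in directed graphs.} The agents are commodities,
the rows are edges, and each subproblem is a single-commodity flow with quadratic
costs. If every demand is at most $1/B$ times the smallest capacity, an acyclic
feasible routing satisfies the hypothesis. Every feasible instance satisfies it
with $B=1$. The count $\tO(n/\eps)$ in that case agrees with the dependence on
$n$ and $\eps$ obtained by Chen, Graur and Sidford \cite{cgs2025}. Small demands
give a further gain of up to $\sqrt B$.
\item \emph{Weakly coupled Markov decision processes.} Here $Z_i$ is the image of
the occupation measures of the $i$-th process under its consumption and reward
maps, divided by the budgets and the reward targets. Each subproblem involves one
process.
\item \emph{Explicit packing and covering constraints.} If each $Z_i$ is a
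segment, the subproblem has one variable and is solved by sorting its
breakpoints. For a constraint matrix $A$, the expected time is
$\tO(\nnz(A)(1+1/(\eps\sqrt B)))$. This may be compared with
$\tO(\nnz(A)/\eps)$ for pure packing \cite{ao2015} and $\tO(\nnz(A)/\eps^2)$ for
mixed constraints \cite{young2014}, which do not improve as $B$ grows.
\end{enumerate}

\section{Conclusion}

Moving the proximal term inside the SoftMax combines the gain of randomized
coordinate steps with the locality of area convexity, and it keeps the steps
sparse. The resulting complexity depends on the solution only through the largest
Euclidean norm of its contributions to a row. In the block oracle model this
complexity is optimal up to logarithms for every $\gamma\ge0$, and the exponent
$2$ in the norm cannot be increased. We have not optimized the constants or the
logarithmic factors, and we have not analyzed rounding errors or tested the
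method numerically.

\appendix
\section*{Appendices}
\section{Proof of Theorem~\ref{thinner}}\label{pinner}

We begin with three facts. First, $e^\tau\le1+\tau+\tau^2$ for $\tau\le1$, and
$\ln(1+\tau)\le\tau$. Hence
\begin{align}
H_\beta(s+h)&\le H_\beta(s)+\langle\nabla H_\beta(s),h+h^2/\beta\rangle
&&\text{if }h\le\beta,\label{Hup}\\
\varphi(s+h)&\le\varphi(s)+\langle\nabla\varphi(s),h+Kh^2\rangle
&&\text{if }Kh\le1.\label{phiup}
\end{align}
Second, $r(x+\tau(z-x))=(1-\tau)r(x)+\tau r(z)-\tau(1-\tau)r(z-x)$. Since $\psi$
is convex, for $\tau\in[0,1]$ this gives
\begin{equation}\label{sc}
\Lag_x(x+\tau(z-x))-\Lag_x(x)\le\tau\big(\Lag_x(z)-\Lag_x(x)\big)
-\tau(1-\tau)\langle y+p,r(z-x)\rangle.
\end{equation}
Third, for $x,z\in X$ we have $\|\ell(x)-\ell(z)\|_\infty\le2n$ and
$\|r(x)-r(z)\|_\infty\le n$. Also $\|\lambda_{k-1}\|_1=W_{k-1}$. So the function
$R_k=G_k-W_k\psi-\Phi$, that is, the two middle terms of \eqref{aux}, satisfies
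\begin{equation}\label{osc}
|R_k(x)-R_k(z)|\le2nW_k+n\le3nW_k.
\end{equation}

\emph{One step.} Suppose that block $i$ is chosen at the point $x$. Let $z$ be
$x$ with its $i$-th block replaced by the oracle answer. Put $d=z_i-x_i$,
$x^+=x+\theta(z-x)$ and $g_i=\Lag_x(x)-\Lag_x(z)$. By separability,
$\sum_ig_i=\gap_k(x)$. The increments of $r$ and $\sigma_k$ are
$$h'=\theta d\,(x_i+x_i^+),\qquad h=\theta a_kd+h'.$$
We have $|x_i+x_i^+|\le2$ and $a_k+2\le2\sqrt{\beta_k}$. Therefore
\begin{equation}\label{incr}
(h')^2\le4\theta^2d^2,\qquad h^2\le4\beta_k\theta^2d^2.
\end{equation}
Since $|d|\le2$, it follows that $Kh'\le4K\theta\le1$ and
$h\le4\theta\sqrt{\beta_k}\le\beta_k$. So \eqref{Hup} and \eqref{phiup} apply.
Together with \eqref{sc}, they yield
\begin{align*}
G_k(x^+)-G_k(x)&\le\Lag_x(x^+)-\Lag_x(x)+4K\theta^2\langle y+p,d^2\rangle\\
&\le-\theta g_i-\theta(1-\theta-4K\theta)\langle y+p,d^2\rangle=-\theta g_i.
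\end{align*}
Write $D(x)=G_k(x)-\min_XG_k$. Averaging over $i$, we get
$$0\le\mathbb{E}[D(x^+)]\le D(x)-\frac\theta n\gap_k(x).$$
This has two consequences. One is $\gap_k(x)\le(n/\theta)D(x)$. The other, by
\eqref{gaplow}, is $\mathbb{E}[D(x^+)]\le(1-\theta/n)D(x)$.

\emph{The starting point.} It remains to show that $D(x^\circ)\le2n\Lambda K$.
By the definition of $x^\circ$, $\psi(x^\circ)\le\min_X\psi+n$. Since
$r(x^\circ)\le n$ and $m\le e^K$, we have
$\Phi(x^\circ)\le\Lambda\ln(1+e^{K(n-1)})\le n\Lambda K$. With \eqref{osc} this
gives $D(x^\circ)\le4nW_k+n\Lambda K\le2n\Lambda K$. \qed

\section{Proof of Theorem~\ref{thouter}}\label{pouter}

\emph{The iterates are bounded.} Since $x^*$ minimizes $F$, we have
$\psi(x^*)-\psi(x^k)\le\|\ell(x^k)-\ell(x^*)\|_\infty\le2n$. By \eqref{gaplow},
$G_k(x^k)\le G_k(x^*)+1$. Using \eqref{pen} and \eqref{osc}, we obtain
$$\Phi(x^k)\le2+5nW_k\le7nW_T<\Lambda\ln2.$$
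So by \eqref{pen} the points $x^1,\dots,x^T$ lie in
$$\mathcal{D}=\{x\in X\cap\operatorname{dom}\psi:\|x\|\le\sqrt2\}.$$
Also $\|x^0\|=0$.

\emph{The invariant.} Define
$$C_k(x)=\Phi(x)+160\ln m+\frac kT+\sum_{l=1}^ka_l
\big(\psi(x)-\psi(x^l)+\langle y^l,\ell(x)\rangle+\gamma E(y^l)\big).$$
We prove by induction on $k$ that
\begin{equation}\label{inv}
H_{\beta_k}\Big(S_k-r(x)+\frac12r(x-x^k)\Big)\le C_k(x)
\qquad\text{for all }x\in\mathcal{D}.
\end{equation}
For $k=0$ the argument of $H_{160}$ is $-r(x)/2\le0$, so \eqref{inv} holds.

Let $k\ge1$ and $x\in\mathcal{D}$. Write $y=y^k$, $p=\nabla\varphi(r(x^k))$,
$\Lag=\Lag_{x^k}$, $d=x-x^k$ and $d'=x^k-x^{k-1}$. Apply \eqref{sc} at the point
$x^k$ with $z=x$ and $\tau=1/4$. Its left side is at least $-1/(4T)$, so
$$\Lag(x)-\Lag(x^k)\ge\frac34\langle y,r(d)\rangle-\frac1T.$$
We have $\lambda_{k-1}+a_ky=\lambda_k$ and
$\Phi(x)-\Phi(x^k)\ge\langle p,r(x)-r(x^k)\rangle$. Therefore
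\begin{equation}\label{s1}
C_k(x)\ge C_k(x^k)-\frac1T
+\Big\langle y,\,r(x^k)-r(x)+\frac34r(d)\Big\rangle.
\end{equation}
Next, use the induction hypothesis at the point $x^k$, and bound
$H_{\beta_{k-1}}$ from below by substituting $y$ in \eqref{var}:
\begin{align}
C_k(x^k)-\frac1T&=C_{k-1}(x^k)+a_k\langle y,\ell(x^k)\rangle+\gamma a_kE(y)
\notag\\
&\ge\Big\langle y,\,S_k-r(x^k)+\frac12r(d')\Big\rangle+\beta_kE(y).\label{s2}
\end{align}
Let $s=S_k-r(x)+\frac12r(d)$ be the argument in \eqref{inv}. Combining
\eqref{s1} and \eqref{s2} gives
\begin{equation}\label{s3}
C_k(x)\ge\langle y,s\rangle+\beta_kE(y)+\frac14\langle y,r(d)+r(d')\rangle.
\end{equation}

We now bound $H_{\beta_k}(s)$ from above. Since
$\sigma_k(x^k)=S_k+r(x^k)-2r(x^{k-1})$, the difference $h=s-\sigma_k(x^k)$ equals
$$h=\frac12r(d)-r(x)-r(x^k)+2r(x^{k-1})=\sum_{i=1}^n(e_id_i+e_i'd_i'),$$
where $e=-\frac12(x+3x^k)$ and $e'=-2(x^k+x^{k-1})$. The first expression shows
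that $h\le8\le\beta_k$. In the second, $\|e\|^2\le8$ and $\|e'\|^2\le32$. The
Cauchy--Schwarz inequality in each row gives
\begin{equation}\label{cs}
h^2\le40\,\big(r(d)+r(d')\big).
\end{equation}
The vector $y$ attains the maximum in \eqref{var} at $\sigma_k(x^k)$. So
\eqref{Hup} reads
$$H_{\beta_k}(s)\le\langle y,s\rangle+\beta_kE(y)+\langle y,h^2\rangle/\beta_k.$$
Since $\beta_k\ge160$, inequalities \eqref{cs} and \eqref{s3} bound the right
side by $C_k(x)$. This proves \eqref{inv}.

\emph{The rate.} Let $\|x\|\le1$. We may assume that $\psi(x)<\infty$, and then
$x\in\mathcal{D}$. We have $S_T=W_T\ell(\bar x)$, $r(x)\le1$ and
$\beta_T\ge\gamma W_T$. So the left side of \eqref{inv} for $k=T$ is at least
$W_TH_\gamma(\ell(\bar x))-1$. By \eqref{pen}, convexity of $\psi$ and concavity
of $E$, the right side is at most
$$160\ln m+2+W_T\big(\psi(x)-\psi(\bar x)+\langle\bar y,\ell(x)\rangle
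+\gamma E(\bar y)\big).$$
Rearrange and divide by $W_T\ge T+\gamma T^2/4$. \qed

\section{Proof of Theorem~\ref{thsdp}}\label{psdp}

Run Algorithms~\ref{env} and~\ref{cd} with $\gamma=0$, $b=A_0$ and blocks
$x_i=t_iA_i$, where $\psi_i(t_iA_i)=c_it_i$ for $t_i\in I_i$. Interpret the
notation as follows. Products are matrix products, $\langle Y,Z\rangle=\tr YZ$,
and inequalities refer to the semidefinite order. The norms $\|\cdot\|_\infty$
and $\|\cdot\|_1$ become the operator and trace norms. The set $X$ is given by
$\|x_i\|_\infty\le1$, and $\|x\|=\|r(x)\|_\infty^{1/2}$ is the operator norm of
the stacked blocks. In \eqref{var} the maximum is over density matrices, and $E$
is the von Neumann entropy. Thus $H_0=\lambda_{\max}$,
$H_\beta(s)=\beta\ln\tr e^{s/\beta}$, and we put
$\varphi(s)=\Lambda\ln(1+\tr e^{K(s-2I)})$. Take for $x^\circ$ a minimizer of
$\psi$ on $X$. Once the matrices $y$ and $p$ are computed, a step minimizes a
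quadratic on an interval.

The functions $H_\beta$ and $\varphi$ remain convex and monotone, and $H_\beta$
remains $1$-Lipschitz. Appendices~\ref{pinner} and~\ref{pouter} use
commutativity in only three places.
\begin{enumerate}
\item Inequalities \eqref{Hup} and \eqref{phiup} now follow from the
Golden--Thompson inequality $\tr e^{P+Q}\le\tr(e^Pe^Q)$ for symmetric $P,Q$
\cite{bhatia1997}, together with $e^Q\preceq I+Q+Q^2$ for $Q\preceq I$.
\item In \eqref{incr} all matrices are polynomials in the single matrix $A_i$,
so the scalar proof applies to their eigenvalues.
\item The identity $h=\sum_i(e_id_i+e_i'd_i')$ holds because matrices of the
same block commute. Stack all $d_i,d_i'$ vertically into $\mathbf{D}$, and all
$e_i,e_i'$ into $\mathbf{E}$. Then $h=\mathbf{E}^\top\mathbf{D}$ is symmetric,
and $\mathbf{E}^\top\mathbf{E}=r(e)+r(e')\preceq40I$. Hence
$h^2=\mathbf{D}^\top\mathbf{E}\mathbf{E}^\top\mathbf{D}
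\preceq40\,\mathbf{D}^\top\mathbf{D}$, which is \eqref{cs}.
\end{enumerate}
So Theorems~\ref{thinner}--\ref{thmain} hold in this setting. \qed

\section{Proof of Theorem~\ref{thlow}}\label{plow}

We use the standard bound for spherical caps \cite{ball1997}. If $v$ is uniform
on the unit sphere of a $D$-dimensional subspace and $g$ is fixed, then
\begin{equation}\label{cap}
\Pr\big(|\langle g,v\rangle|>\tau\|g\|_2\big)\le2e^{-D\tau^2/2}.
\end{equation}

\emph{The random instance.} Put
$$n'=\lfloor n/2\rfloor,\quad\eta=\frac1{8nL^2},\quad
M=\lceil16\eta^{-2}\ln(80nL^2)\rceil,\quad\kappa=12\teps\sqrt{LM}.$$
Let $v_1,\dots,v_L$ be a uniformly random orthonormal system in $\R^M$, and let
$v_{L+1}=0$. The \emph{links} are the vectors $w_l=v_l-v_{l+1}$, $l\le L$. The
\emph{class} of link $l$ is $\{1,\dots,n'\}$ for odd $l$ and
$\{n'+1,\dots,2n'\}$ for even $l$. Link $l$ has a set $O_l$ of owners. In case
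(a), $O_l$ consists of one uniformly random element of its class, chosen
independently of everything else. In case (b), $O_l$ is the whole class. With
$\mathbb{B}$ the Euclidean unit ball, set
$$Z_i=\sum_{l=1}^LZ_{il},\qquad
Z_{il}=\begin{cases}
\operatorname{conv}(\eta\mathbb{B}\cup\{w_l\}),&i\in O_l,\\
\eta\mathbb{B},&i\notin O_l.
\end{cases}$$
Take $m=2M$ and $b=\kappa(v_1,-v_1)$, and let $\psi_i$ be the indicator of
$\{\kappa(z,-z):z\in Z_i\}$. From now on we identify a block with $z_i\in Z_i$,
and a query with a closed strictly convex function $\omega$ on $\R^M$ that is
finite at $0$.

\emph{The minimizer.} The points $u_i=\sum_{l:\,i\in O_l}w_l/|O_l|$ belong to
$Z_i$ and sum to $v_1$. For any feasible $z$ let $e=\sum_iz_i-v_1$ and
$\bar e=\kappa\|e\|_2/\sqrt M$. For $\gamma>0$, convexity of
$\tau\mapsto\cosh\sqrt\tau$ gives
$$F(z)-F(u)=\gamma\ln\Big(\frac1M\sum_j\cosh\frac{\kappa e_j}\gamma\Big)
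\ge\gamma\ln\cosh\frac{\bar e}\gamma
\ge\frac13\min\Big\{\bar e,\frac{\bar e^2}\gamma\Big\}.$$
For $\gamma=0$ the difference is at least $\bar e$. Thus $u$ defines a minimizer
$x^*$. Every $\eps$-minimizer has $\bar e\le3\teps$, that is,
\begin{equation}\label{res}
\|e\|_2\le\frac1{4\sqrt L}.
\end{equation}

Links of the same parity are orthogonal, so $\sum_i\|u_i\|_2^2\le2L/|O_1|$. Given
the owners, each $u_i$ is uniform on a sphere. By \eqref{cap}, with probability
at least $19/20$ we have $\|u_i\|_\infty^2\le2\|u_i\|_2^2\ln(40nM)/M$ for all
$i$. In that case
$$\|x^*\|^2\le\kappa^2\sum_i\|u_i\|_\infty^2
\le576\,\teps^{\,2}L^2\ln(40nM)/|O_1|\le\rho^2$$
in both (a) and (b), provided that $C$ is large enough. If $L=n$ in (a), the
number of links owned by a block is binomial with mean at most $3$. With
probability at least $19/20$, all these numbers are $\mathcal{O}(\ln n)$. On the
two events together, $|x^*_{ij}|\le C\teps\sqrt n\ln n$. So the instance has all
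the required properties with probability at least $9/10$.

\emph{A simulated run.} Fix the random seed of the method. We answer its calls
by a simulation with a \emph{level} $k$, initially $1$. On a call $(i,\omega)$,
we first increase $k$ by one if $i\in O_k$, and we abort if $k$ becomes $L$.
Consecutive links have disjoint classes, so now $i\notin O_k$. We return the
minimizer $z$ of $\omega$ over the set
$$Z_i^k=\sum_{l<k}Z_{il}+(L-k+1)\eta\mathbb{B}\ \subset\ Z_i.$$
The origin is interior to $Z_i^k$, and $\omega(0)<\infty$. Hence there is a
vector $g$ with $-g\in\partial\omega(z)$ such that $z$ maximizes
$\langle g,\cdot\rangle$ over $Z_i^k$. We call the shortest such $g$ the
\emph{test vector} of the call. If the run ends without aborting, we add one more
test vector: the sum of the output blocks over the class of link $L$.

Condition on all the owners. The event that a given test vector is produced at
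level $k$, and the value of this vector, are determined by $v_1,\dots,v_k$. Given
these, each $v_l$ with $k<l\le L$ is uniform on the unit sphere of a subspace of
dimension at least $M/2$. There are at most $2nL$ test vectors. By \eqref{cap},
with probability at least $1-4nL^2e^{-M\eta^2/16}\ge19/20$, every test vector $g$
satisfies
\begin{equation}\label{hid}
|\langle g,v_l\rangle|\le\frac\eta2\|g\|_2
\qquad\text{for all $l$ above its level.}
\end{equation}

Assume \eqref{hid} and consider a call answered at level $k$. Each link $l$ owned
by $i$ and omitted from $Z_i^k$ has $l>k$, so
$\langle g,w_l\rangle\le\eta\|g\|_2$. Therefore $\langle g,\cdot\rangle$ has the
same maximum on $Z_i$ as on $Z_i^k$. It follows that $z$ also minimizes $\omega$
over $Z_i$, and this minimizer is unique. So the simulated run coincides with the
true run, unless it aborts.

\emph{Without an abort, the method fails.} Assume \eqref{hid}, assume that there
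is no abort, and suppose that the output $z$ is an $\eps$-minimizer. Write
$z_i=\sum_l(\tau_{il}w_l+\xi_{il})$, where $\|\xi_{il}\|_2\le\eta$,
$\tau_{il}\in[0,1]$, and $\tau_{il}=0$ for $i\notin O_l$. The vector
$v_1+\dots+v_L$ has norm $\sqrt L$. It is orthogonal to $w_1,\dots,w_{L-1}$ and
has inner product $1$ with both $w_L$ and $v_1$. Taking its inner product with
$e$ and using \eqref{res}, we get
$$\sum_i\tau_{iL}\ge1-\frac14-nL^{3/2}\eta\ge\frac58.$$
The final test vector $g$ does not involve link $L-1$. Hence
$\langle g,v_L\rangle\ge5/8-nL\eta\ge1/2$. On the other hand $\|g\|_2\le2nL$, so
\eqref{hid} gives $\langle g,v_L\rangle\le nL\eta\le1/8$. This is a
contradiction.

\emph{The probability of an abort.} In case (b) a sweep raises the level by at
most two, so the level never exceeds $L-1$.

In case (a), call a level \emph{fast} if it is completed within $n'/4$ calls.
When level $k$ begins, $O_k$ is uniform and independent of the past. The answers
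do not depend on it until its element is called. So level $k$ is fast with
probability at most $1/4$, and the expected number of fast levels is at most
$L/4$. The method makes at most $nL/48\le n'L/16$ calls, so it completes at most
$L/4$ levels that are not fast. An abort therefore requires at least
$3L/4-1\ge L/2$ fast levels. By Markov's inequality, this has probability at most
$1/2$.

Altogether, with probability at least $1-\frac1{10}-\frac1{20}-\frac12>\frac13$,
the instance has the required properties and the method fails. This holds for
every seed. By averaging, there is a fixed instance with the required properties
on which the method fails with probability greater than $1/3$. \qed

\end{document}
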